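# Packet Drops Can Exponentially Shorten the Time to Detection of a Physical Watermark

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly the Bernoulli-Gaussian watermark of Weerakkody, Ozel and Sinopoli can expose an attacker who replaces all sensor data with the output of an independent copy of the system. Let $\epsilon\to0$ be the false alarm probability per step, and let $h=\log(1/\epsilon)$. With a stable compensator, an additive watermark of finite power needs at least order $h$ steps. We show that packet drops can change this order. Under attack, the estimator evolves by a random matrix product with Lyapunov exponent $\lambda$ and critical moment $\kappa$. Assume that the two matrices are irreducible and are excited by the watermark, and that all transitions of the drop chain have positive probability. Then the optimal expected time to detection over all detectors is $\Theta(h)$ if $\kappa>2$, $\Theta(h^{\kappa/2})$ if $0<\kappa<2$, and $(1+o(1))\log h/(2\lambda)$ if $\lambda>0$. It is never of smaller order than $\log h$. For every such drop chain, we construct stable three-state plants that realize each order $h^\theta$, $0<\theta<1$, and the order $\log h$, at arbitrarily small relative control cost. On these plants the $\chi^2$ detector is order optimal, while the correlation detector and all additive watermarks on the LQG controller need at least order $h$ steps.

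## I. Introduction

A control system acts on what its sensors report. An adversary who substitutes plausible measurements can therefore harm the plant without alerting the operator. Physical watermarking answers this threat by placing secret randomness in the control input and testing the measurements for its effect. Since the plant is exposed until the alarm sounds, the time to detection is a basic measure of such a defense.

Mo and Sinopoli [2] introduced additive Gaussian watermarks, and [3], [4] optimized them. Sequential tests were studied in [6], [7], where the delay is proportional to $h=\log(1/\epsilon)$ at false alarm rate $\epsilon$ and the design controls the constant. Packet drops were proposed as a watermark in [5]. Weerakkody, Ozel and Sinopoli [1] combined drops with a Gaussian input and tuned both to maximize an expected correlation. In their simulations, drops improve the ROC curve but add detection delay, and a correlation detector outperforms the $\chi^2$ detector. A watermark with randomly delayed feedback is analyzed in [8], assuming that the attacked system stays stable.

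These results do not say how much the drops can contribute. We answer this with matching lower bounds and detectors, for irreducible estimator dynamics and apart from boundary cases (Theorem 2). The mechanism is that a dropped packet also switches the dynamics of the estimator. When the measurements are genuine, the residue is unaffected. When they are forged, the residue is driven by a random product of two matrices, which can grow even if both matrices are stable.

We then construct plants on which every fractional power of $h$, and also $\log h$, is the optimal order under the controller prescribed in [1] (Theorem 7). On these plants no additive watermark on the LQG controller obtains the speedup (Corollary 5), and neither does any tuning of the correlation detector (Theorem 6).

Several ideas are borrowed. That an unstable compensator exposes a replay was observed in [2]. Our change of measure is of the type used by Lai [9]. Liang, Tartakovsky and Veeravalli [10] obtain delays sublinear in $h$ when the log-likelihood ratio concentrates around a deterministic growth function. In our fractional regime, the alarm comes instead from a single rare excursion. Power-law tails of random linear recursions are due to Kesten [11], and power-law tails caused by sensor packet loss appear in [12]. We prove the estimates we need directly, using irreducibility as in [13].

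## II. System Model

### A. Plant and Estimator

As in [1], we consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$

with $n$ states, $p$ inputs and $m$ outputs. The noises are independent IID sequences, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$, with $Q,R\succ0$. We assume that $A\ne0$, that $(A,B)$ is controllable and that $(A,C)$ is observable. The steady state Kalman filter is

$$z_{k+1}=y_{k+1}-C(A\hat x_k+Bu_k),\qquad \hat x_{k+1}=A\hat x_k+Bu_k+Kz_{k+1},$$

where $K=PC^T\Sigma^{-1}$, $\Sigma=CPC^T+R$ and $P=A(P-KCP)A^T+Q$.

The cost $\bar J$ is the long-run average of $\mathbb E[x_k^TWx_k+u_k^TUu_k]$, where $W,U\succ0$. Its minimum without drops or watermark is $J^*$.

### B. The Watermark

The applied input is

$$u_k=\eta_k(L\hat x_k+\Delta u_k).$$

Here $\eta_k\in\{0,1\}$ is a stationary Markov chain with transition probabilities $p_{ij}$, and $p_*=\min_{i,j}p_{ij}>0$. This includes IID drops. The Gaussian input has the form

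$$\Delta u_k=q\,\omega_k+\tilde u_k,$$

where $q\in\mathbb R^p$, the $\omega_k$ are IID standard normal scalars, and $\tilde u$ is a centered stationary Gaussian process, possibly zero. The processes $\eta,\omega,\tilde u,w,v$ are independent, and the operator knows the first three.

This form covers the IID Gaussian input of [1]. It also covers their hidden Markov input when the hidden dynamics are stable and the driving noise is nondegenerate, since the spectral density of the hidden state is then bounded below.

The gain $L$ makes $x\mapsto(A+\eta_kBL)x$ mean square stable, as the optimal gain of [1], [14] does. The loop has been running since time $-\infty$. Under normal operation, denoted $\mathcal H_0$, the residues $z_k$ are IID $\mathcal N(0,\Sigma)$ and independent of the watermark.

We write $\mathbb P_i$ for the law of $(\eta_k)_{k\ge0}$ given $\eta_{-1}=i$. On events determined by this sequence,

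$$p_*\mathbb P\le\mathbb P_i\le p_*^{-1}\mathbb P.\tag{1}$$

We also use that a stationary two-state chain is reversible. Constants in $\lesssim$ and $\asymp$ may depend on the system and the watermark, but not on $\epsilon$ or on time.

## III. Attack Model

The *history* consists of $(y_k,\hat x_k,z_k)_{k\le0}$ and the watermark before time $0$. From time $1$ on, the attacker replaces every measurement. Any input he injects into the plant is then invisible to the operator, so we omit it.

An attack is *blind* if the forged sequence is a function of the history and of independent randomness. Replaying a recording made before the attack is an example.

The *virtual attack* of [1] is the blind attack that reports the output $y_k^v$ of an independent copy of the closed loop, which has its own noise and watermark. Our lower bounds hold for the virtual attack. Our upper bounds hold uniformly over all blind attacks.

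## IV. Detectors and Time to Detection

A detector decides at each time $k$ whether to raise an alarm, using the watermark and $(y_j,\hat x_j,z_j)_{j\le k}$. It has *level* $\epsilon=e^{-h}$ if, under $\mathcal H_0$, the probability of an alarm at each given time is at most $\epsilon$. Let $T$ be the first alarm time $k\ge1$, and define

$$D(\epsilon)=\inf\{\mathbb E[T]\text{ under the virtual attack}:\text{ the detector has level }\epsilon\}.$$

The $\chi^2$ detector with window $N$ raises an alarm at time $k$ when

$$\sum_{j=k-N+1}^kz_j^T\Sigma^{-1}z_j\ge\tau_N:=2mN+4h.\tag{2}$$

It has level $\epsilon$, because a $\chi^2_{mN}$ variable $X$ satisfies $\mathbb Ee^{X/4}=2^{mN/2}\le e^{mN/2}$.

The correlation detector of [1] computes

$$x'_{k+1}=(A+\eta_kBL)x'_k+\eta_kB\Delta u_k,\qquad y'_k=Cx'_k.$$

Time $k$ is *triggered* if $|y'_k|^2\ge\mu$. At a triggered time, the detector raises an alarm if the sum of $y_j^Ty'_j$ over the last $\mathcal W$ triggered times is below $\tau$.

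## V. The Optimal Time to Detection

### A. The Estimator as a Random Matrix Product

Directions in $\ker A\cap\ker L$ do not affect the future of the estimator, so we remove them. Let $V$ be an $r\times n$ matrix with orthonormal rows and this kernel. If $A$ is invertible, we may take $V=I$. Define

$$F_i=V(I-KC)(A+iBL)V^T,\quad H_i=C(A+iBL)V^T,\quad G=V(I-KC)B.$$

For any received measurements, $\xi_k=V\hat x_k$ satisfies

$$\begin{aligned}\xi_{k+1}&=F_{\eta_k}\xi_k+\eta_kG\Delta u_k+VKy_{k+1},\\ z_{k+1}&=y_{k+1}-H_{\eta_k}\xi_k-\eta_kCB\Delta u_k.\end{aligned}\tag{3}$$

The matrix $F_0$ is Schur stable because the Kalman filter is stable. Also $H_0\neq0$, since $CA=0$ and observability would force $A=0$.

**Assumption 1.** The matrices $F_0,F_1$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^r$, and $b:=Gq\ne0$.

Put $\Phi_{k,j}=F_{\eta_{k-1}}\cdots F_{\eta_j}$, with $\Phi_{j,j}=I$. Let $\Phi_k=\Phi_{k,0}$ and $\bar F=\max\{2,\|F_0\|,\|F_1\|\}$. Define

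$$\lambda=\lim_{k\to\infty}\frac1k\log\|\Phi_k\|,\qquad \Lambda(s)=\lim_{k\to\infty}\frac1k\log\mathbb E\|\Phi_k\|^s\quad(s>0).$$

The first limit exists almost surely and is a constant in $[-\infty,\infty)$, by the Furstenberg-Kesten theorem for stationary ergodic products of bounded matrices [15]. The second exists by (1) and submultiplicativity. The function $\Lambda$ is convex, and $\Lambda(s)/s$ is nondecreasing and at least $\lambda$. The *critical moment* is

$$\kappa=\sup\{s>0:\Lambda(s)<0\},\qquad\sup\emptyset=0.$$

**Theorem 2.** *Under Assumption 1, as $\epsilon\to0$, we have $\log h\lesssim D(\epsilon)\lesssim h$. Moreover:*

* *(a) If $\kappa>2$, then $D(\epsilon)\asymp h$.*
* *(b) If $0<\kappa<2$, then $D(\epsilon)\asymp h^{\kappa/2}$.*
* *(c) If $\lambda>0$, then $D(\epsilon)=(1+o(1))\dfrac{\log h}{2\lambda}$.*

*Each upper bound is attained by a sliding window detector, uniformly over blind attacks. In (b) and (c), the $\chi^2$ detector (2) with a suitable window attains it.*

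### B. Two Lemmas

For a binary word $\mathbf i=(i_1,\dots,i_l)$, write $F_{\mathbf i}=F_{i_l}\cdots F_{i_1}$. If $x\ne0$, the span of $\{F_{\mathbf i}x:|\mathbf i|\le l\}$ grows strictly with $l$ until it is invariant. Under Assumption 1 it therefore equals $\mathbb R^r$ at $l=r-1$. By compactness, there is $c_0>0$ with $\max_{|\mathbf i|<r}|u^TF_{\mathbf i}x|\ge c_0$ for all unit vectors $u,x$. Taking $u$ to be a top right singular vector of $X$ gives

$$\max_{|\mathbf i|<r}|XF_{\mathbf i}x|\ge c_0\|X\|\,|x|\tag{4}$$

for every $x$ and every matrix $X$ with $r$ columns.

Let $\Gamma_k=\sum_{j=0}^k\|\Phi_{k,j}\|$. Stopping times refer to the filtration in which $\eta_0,\dots,\eta_{k-1}$ are known at time $k$.

**Lemma 3.** *Let Assumption 1 hold. If $0<\kappa<\infty$, then $\Lambda(\kappa)=0$. Conversely, suppose $\Lambda(s)=0$ for some $s>0$. Then:*

* *(i) $\mathbb E_i|\Phi_\sigma x|^s\asymp|x|^s$, uniformly over $i$, $x$ and bounded stopping times $\sigma$.*
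* *(ii) $s=\kappa$.*
* *(iii) If $s<2$, then $\sup_k\mathbb E\min\{1,\Gamma_k^2/t^2\}\lesssim t^{-s}$ for $t\ge1$.*

We prove this lemma in the appendix. The next one does not use Assumption 1.

**Lemma 4.** *There is a constant $c$ such that, under the virtual attack, every detector of level $\epsilon$ satisfies*

$$\mathbb P(T\le N)\le Ne^{-h/2}+e^{-h/16}+\mathbb E\min\Big\{1,\frac ch\sum_{k<N}\Gamma_k^2\Big\}.\tag{5}$$

*Proof.* Mark the variables of the attacker's copy by $v$. Put $d_k=\xi_k-\xi_k^v$ and

$$f_k=(\eta_k-\eta_k^v)L\hat x_k^v+\eta_k\Delta u_k-\eta_k^v\Delta u_k^v.$$

Both filters receive $y_k^v$ for $k\ge1$. Subtracting their equations gives, for $k\ge0$,

$$d_{k+1}=F_{\eta_k}d_k+Gf_k,\qquad z_{k+1}=z_{k+1}^v-\psi_{k+1},\qquad\psi_{k+1}=H_{\eta_k}d_k+CBf_k.$$

We have $|f_k|\le|L\hat x_k^v|+|\Delta u_k|+|\Delta u_k^v|$. This bound is independent of $\eta$ and has bounded second moment. By the Markov property, $\mathbb E[|d_0|^2\mid\eta_{\ge0}]\le\mathbb E|d_0|^2/p_*$. Minkowski's inequality now yields

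$$\mathbb E[|\psi_{k+1}|^2\mid\eta_{\ge0}]\lesssim\Gamma_k^2.\tag{6}$$

Change output coordinates so that $\Sigma=I$. Let $\mathcal G_k$ be generated by both complete watermark sequences, $z_{\le0}$ and $z^v_{\le k}$. Then $\psi_{k+1}$ is $\mathcal G_k$-measurable, and $z^v_{k+1}$ is standard normal and independent of $\mathcal G_k$. Set

$$\mathcal M=\sum_{k=1}^N\psi_k^Tz_k^v,\qquad\mathcal I=\sum_{k=1}^N|\psi_k|^2,\qquad\ell=e^{\mathcal M-\mathcal I/2}.$$

Under the probability measure $\ell\,d\mathbb P$, the residues $z_1,\dots,z_N$ are IID standard normal and independent of $\mathcal G_0$. The operator's data are the same function of the residues and the watermark with or without an attack. Thus, under this measure, the data up to time $N$ have their $\mathcal H_0$ law. It follows that $\mathbb E[\ell\,\mathbf 1_{T\le N}]\le N\epsilon$.

If $\mathcal I\le h/2$ and $\mathcal M\ge-h/4$, then $\ell\ge e^{-h/2}$, which gives the first term of (5). Since $\mathbb Ee^{-\mathcal M/2-\mathcal I/8}=1$, the event $\{\mathcal I\le h/2,\ \mathcal M<-h/4\}$ has probability at most $e^{-h/16}$. Finally, (6) and the conditional Markov inequality bound $\mathbb P(\mathcal I>h/2)$ by the last term. ∎

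The same argument gives the baseline for comparison. Its order is familiar for IID Gaussian watermarks [6], [7].

**Corollary 5.** *Suppose instead that $\eta_k\equiv1$, and that $A+BL$ and $F_1$ are Schur stable. Let $\Delta u$ be any process independent of $(w,v)$ with $\sup_k\mathbb E|\Delta u_k|^2<\infty$. Then $D(\epsilon)\gtrsim h$.*

*Proof.* The proof of Lemma 4 applies without conditioning on $\eta$, and $\Gamma_k$ is bounded. If $N$ is a small multiple of $h$, then $\mathbb P(T\le N)\le1/2$ for small $\epsilon$, so $\mathbb ET\ge N/2$. ∎

### C. Proof of Theorem 2

We again take $\Sigma=I$, which does not change $F_0$, $F_1$ or $G$.

*Step 1: Lower bounds.* We use $\mathbb ET\ge N\,\mathbb P(T>N)$. For $N\le h$ the first two terms of (5) tend to zero, so only the last term matters.

We always have $\Gamma_k\le(k+1)\bar F^k$. The last term therefore tends to zero when $N$ is a small multiple of $\log h$.

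If $\kappa>2$, then $\Lambda(2)<0$ and $\sup_k\mathbb E\Gamma_k^2<\infty$, so the term is $O(N/h)$. If $0<\kappa<2$, it is $O(Nh^{-\kappa/2})$ by Lemma 3(iii). This proves the lower bounds in (a) and (b).

Now let $\lambda>0$ and fix $\delta>0$. By bounded convergence, choose $l$ with $\mathbb E\log^+\|\Phi_l\|\le(\lambda+\delta)l$. For all $0\le j\le k\le N$,

$$\log\|\Phi_{k,j}\|\le2l\log\bar F+\sum_{0\le i<N/l}\log^+\|\Phi_{(i+1)l,\,il}\|.$$

By the ergodic theorem, the right side is at most $(\lambda+2\delta)N$ with probability tending to one. Take $N=\lfloor\log h/(2\lambda+6\delta)\rfloor$. On that event,

$$\sum_{k<N}\Gamma_k^2\le N^3e^{(2\lambda+4\delta)N}=o(h).$$

Hence $\mathbb P(T\le N)\to0$ uniformly over detectors. Letting $\delta\to0$ gives the lower bound in (c).

*Step 2: The residue under a blind attack.* Fix $\xi_0$, the forged sequence, $\tilde u$ and $\eta$. By (3),

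$$z_{k+1}=\bar z_{k+1}+s_{k+1},\qquad s_{k+1}=-\sum_{j=0}^k\gamma_{k,j}\omega_j,\tag{7}$$

where $\bar z$ does not depend on $\omega_{\ge0}$ and

$$\gamma_{k,k}=\eta_kCBq,\qquad\gamma_{k,j}=\eta_jH_{\eta_k}\Phi_{k,j+1}b\quad(j<k).$$

Suppose that a sliding window detector raises an alarm at time $N$ with probability at least $\pi_N$, for all values of $\xi_0$, the forged sequence, $\tilde u$ and $\eta_{-1}$. The same bound then holds at each time $(l+1)N$, given everything that has happened up to time $lN$. Therefore

$$\mathbb ET\le N/\pi_N\quad\text{for every blind attack.}\tag{8}$$

Let $Z_N=\max_{0\le j<k<N}|\gamma_{k,j}|$. Given $\eta$, some unit linear functional of $(z_1,\dots,z_N)$ is Gaussian with standard deviation at least $Z_N$. It lies in $(-\sqrt{\tau_N},\sqrt{\tau_N})$ with probability at most $\sqrt{\tau_N}/Z_N$. For the $\chi^2$ detector we may thus take

$$\pi_N=\min_i\mathbb E_i\big(1-\sqrt{\tau_N}/Z_N\big)^+.\tag{9}$$

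*Step 3: The general upper bound.* Stack $z$ and $s$ over times $1,\dots,N$. Raise an alarm at time $N$ if $s\ne0$ and $z^Ts\ge\sqrt{2h}\,|s|$, and use the shifted rule at other times. The vector $s$ depends only on the watermark. Under $\mathcal H_0$, the variable $z^Ts/|s|$ is therefore standard normal, and the detector has level $\epsilon$.

Under attack, $z^Ts=|s|^2+\bar z^Ts$. By the symmetry $\omega\mapsto-\omega$, the alarm probability is at least $\frac12\mathbb P(|s|^2\ge2h)$.

Given $\eta$, the variable $|s|^2$ has mean $Y_N=\sum_{0\le j\le k<N}|\gamma_{k,j}|^2$ and second moment at most $3Y_N^2$. The Paley-Zygmund inequality gives $\mathbb P(|s|^2\ge Y_N/2\mid\eta)\ge1/12$.

By (4), $H_0F_{\mathbf i}b\ne0$ for some word $\mathbf i$. Each occurrence of $(1,\mathbf i,0)$ in $\eta$ contributes a fixed positive amount to $Y_N$, and this word has positive frequency. If $N$ is a large multiple of $h$, then $Y_N\ge4h$ with probability tending to one. Now (8) gives $\mathbb ET\lesssim h$, which also completes (a).

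*Step 4: The upper bound in (b).* Put $t=2\sqrt{5h}/(c_0\|H_0\|)$, and fix a small $\delta\in(0,|b|)$. We read the drop sequence in consecutive trials. A trial waits for the next time $j$ with $\eta_j=1$. It then follows $|\Phi_{k,j+1}b|$ for $k\ge j+1$, until this number leaves $(\delta,t)$. The trial succeeds if the exit value is at least $t$.

The expected length of a trial, given the past, is at most

$$p_*^{-1}+\sum_{l\ge0}\mathbb P_1(|\Phi_lb|>\delta).$$

This bound does not depend on $t$, and it is finite because $\Lambda(\kappa/2)<0$.

For large $h$, the followed vector has norm at most $\bar Ft$ up to and including the exit. Lemma 3(i) and bounded convergence give

$$|b|^\kappa\lesssim\delta^\kappa+(\bar Ft)^\kappa\,\mathbb P(\text{success}\mid\text{past}).$$

For a small enough fixed $\delta$, each trial thus succeeds with conditional probability $\gtrsim t^{-\kappa}$. The expected time of the first success is then $O(t^\kappa)$. We can therefore choose $N\asymp t^\kappa\asymp h^{\kappa/2}$ so that a success occurs by time $N-r$ with $\mathbb P_i$-probability at least $1/2$.

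At the first success, apply (4) with $X=H_0$ and $x=\Phi_{k,j+1}b$. With conditional probability at least $p_*^r$, the next symbols are the word given by (4) followed by $0$. In that case $Z_N\ge c_0\|H_0\|t=2\sqrt{5h}$. Since $N=o(h)$, we have $\tau_N\le5h$ for large $h$. Thus (9) gives $\pi_N\ge p_*^r/4$, and (8) proves (b).

*Step 5: The upper bound in (c).* Fix an integer $M$, and let $N>2Mr$. We claim that

$$\mathbb P\big(Z_N<c_0^2\|H_0\|\,|b|\,\bar F^{-2Mr}\|\Phi_N\|\big)\le(Mr+1)(1-p_*^r)^M.\tag{10}$$

Consider in turn $l=N-Mr,\dots,N-r$, in steps of $r$. Given $\eta_{<l}$, apply (4) with $X=H_0$ and with $x$ a longest image of a unit vector under $\Phi_l$. With probability at least $p_*^r$, some $k\in[l,l+r)$ satisfies

$$\|H_{\eta_k}\Phi_k\|\ge c_0\|H_0\|\,\|\Phi_l\|.$$

Note that $\|\Phi_l\|\ge\bar F^{-Mr}\|\Phi_N\|$. All $M$ attempts fail with probability at most $(1-p_*^r)^M$.

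Next fix $k\in[N-Mr,N)$, and consider in turn $l=Mr,\dots,r$, going backward in steps of $r$. Given $\eta_{\ge l}$, apply (4) with $X=H_{\eta_k}\Phi_{k,l}$ and $x=b$. By reversibility, with probability at least $p_*^r$ the symbols just before time $l$ are a $1$ followed by the required word. Then some $j\in[l-r,l)$ satisfies

$$|\gamma_{k,j}|\ge c_0|b|\,\|H_{\eta_k}\Phi_{k,l}\|\ge c_0|b|\,\bar F^{-Mr}\|H_{\eta_k}\Phi_k\|.$$

Again all attempts fail with probability at most $(1-p_*^r)^M$. A union bound over the $Mr$ values of $k$ proves (10).

Take $N=\lceil(1+\delta)\log h/(2\lambda)\rceil$. Then $\|\Phi_N\|/\sqrt{\tau_N}\to\infty$ almost surely. Since $M$ in (10) is arbitrary, $Z_N/\sqrt{\tau_N}\to\infty$ in probability. By (1) and (9), $\pi_N\to1$. Apply (8) and let $\delta\to0$. ∎

## VI. A Lower Bound for the Correlation Detector

The signal $y'$ is generated by the mean square stable closed loop, so it does not grow with $\Phi_k$. For scalar minimum phase plants with a stable compensator, this prevents the correlation detector from obtaining any improvement in order.

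**Theorem 6.** *Suppose $m=p=1$, $\tilde u=0$, $q\neq0$ and $CB\ne0$. Suppose also that $F_1$ and $A-B(CB)^{-1}CA$ are Schur stable. Then, under the virtual attack and for small $\epsilon$, every correlation detector of level $\epsilon$ has $\mathbb ET\ge ch$, where $c>0$ does not depend on $(\mu,\mathcal W,\tau)$.*

*Proof.* We show that an early alarm under attack can be imitated under $\mathcal H_0$ by a run without drops.

Suppose $\mathbb P(T\le N)\ge1/2$ under attack. The variable

$$X=|x'_0|^2+|\xi_0|^2+\sum_{k=1}^N\big(|y_k^v|^2+|y'_k|^2\big)$$

has mean $O(N)$. For some constant $c_1$, the event $\{T\le N,\ X\le c_1N\}$ thus has probability at least $1/4$. The histories given which this event has positive conditional probability also have probability at least $1/4$.

Fix such a history and a continuation in the event. Let $(a_j,b_j)$, $j=1,\dots,l$, be the values of $(|y'|,|y^v|)$ at the triggered times in $[1,T]$. Here $1\le l\le N$. Under $\mathcal H_0$ with the same history, consider the event

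$$\eta_0=\dots=\eta_{l-1}=1,\qquad y'_j\in[a_j,a_j+1],\quad -y_j\in[b_j,b_j+1]\quad(1\le j\le l).\tag{11}$$

On this event all times $1,\dots,l$ are triggered. Each product $y_jy'_j$ is at most $-a_jb_j$, and hence at most the corresponding product in the attacked run. So the detector raises an alarm at time $l$.

It remains to bound the probability of (11). The condition on $\eta$ has probability at least $p_*^N$. Given this condition, the map

$$(\Delta u_0,z_1,\dots,\Delta u_{l-1},z_l)\mapsto(y'_1,y_1,\dots,y'_l,y_l)$$

is affine and triangular, with determinant $(CB)^l$. Its inverse is computed by

$$\begin{aligned}x'_{k+1}&=(A-B(CB)^{-1}CA)x'_k+B(CB)^{-1}y'_{k+1},\\ \Delta u_k&=(CB)^{-1}(y'_{k+1}-CAx'_k)-Lx'_k,\end{aligned}$$

followed by (3) with $\eta\equiv1$. Both recursions are stable, so on (11)

$$\sum_{j=1}^l(\Delta u_{j-1}^2+z_j^2)\lesssim|x'_0|^2+|\xi_0|^2+\sum_{j=1}^l(|y_j|^2+|y_j'|^2)\lesssim N.$$

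The Gaussian density of $(y',y)$ is therefore at least $e^{-O(N)}$ on the box in (11), which has unit volume.

Averaging over histories gives $N\epsilon\ge\mathbb P(T\le N\mid\mathcal H_0)\ge e^{-c_2N}$ for a constant $c_2$. Hence $N\ge h/(c_2+1)$. For every smaller $N$ we have $\mathbb P(T>N)>1/2$, and the theorem follows. ∎

## VII. Systems That Attain the Bounds

The matrices $F_0,F_1$ cannot be chosen freely, because $K$ and the optimal $L$ come from Riccati equations. We now show that all the sublinear orders in Theorem 2 nevertheless occur.

**Theorem 7.** *Fix a drop chain with $p_*>0$, a budget $\delta>0$ and an exponent $\theta\in[0,1)$. There is an open loop stable system as in Section II, with $n=3$ and $m=p=1$, and an IID Gaussian input such that the following hold when $L$ is the optimal gain for that chain.*

1. *The cost satisfies $\bar J\le(1+\delta)J^*$, and both $F_0$ and $F_1$ are Schur stable.*
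2. *We have $D(\epsilon)\asymp h^\theta$ if $\theta>0$, and $D(\epsilon)\asymp\log h$ if $\theta=0$. The $\chi^2$ detector attains this order against all blind attacks.*
3. *Every correlation detector of level $\epsilon$ has $\mathbb ET\gtrsim h$ under the virtual attack.*

*Moreover, on the same plant with no drops and the standard LQG gain, every additive watermark as in Corollary 5 has $D(\epsilon)\gtrsim h$, however large its power.*

*Proof. Step 1: Choose the target matrices.* Let

$$M_0=\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad M_1=\begin{bmatrix}1&0\\2&1\end{bmatrix},$$

and let $\lambda_M,\Lambda_M$ be their exponents under the given chain. They have no common eigenvector, so the pair is irreducible.

With $\mathbf 1=(1,1)^T$, we have $M_i\mathbf 1\ge\mathbf 1$ and $M_0M_1\mathbf 1\ge3\cdot\mathbf 1$ entrywise. Occurrences of the word $(1,0)$ are disjoint and have positive frequency. Hence $\lambda_M>0$.

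If $\theta>0$, put $\rho=\exp(-\Lambda_M(2\theta)/(2\theta))$. If $\theta=0$, choose any $\rho\in(e^{-\lambda_M},1)$. In both cases $0<\rho<1$. We will make $(F_0,F_1)$ simultaneously similar to $(\rho M_0,-\rho M_1)$.

*Step 2: Solve the control problem.* For a small $a\in(0,1)$, take

$$A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad W=\begin{bmatrix}1&0&a\\0&1&0\\a&0&1\end{bmatrix},\quad U=1.$$

The cost is finite because $A$ is stable. By [14], as stated in [1, Sec. II], the optimal gain is $L=-\sigma^{-1}B^TS_1A$, where $\sigma=U+B^TS_1B$ and $S_0,S_1\succeq0$ solve

$$S_i=W+A^T(p_{i0}S_0+p_{i1}S_1)A-p_{i1}\sigma L^TL.$$

Since $Ae_3=0$, the third column of each $S_i$ is $(a,0,1)^T$. The $(1,2)$ entry of the equation for $S_1$ reads $(S_1)_{12}=-p_{11}a(S_1)_{12}/\sigma$, so $(S_1)_{12}=0$. The diagonal entries then give $(S_i)_{22}=2-p_{i1}a^2/\sigma$ and

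$$\sigma=4-\varphi a^2/\sigma,\qquad\varphi=p_{10}p_{01}+p_{11}^2\le1.$$

As $\sigma\ge1$, we obtain

$$L=[\,0\ \ {-g}\ \ 0\,],\qquad g=\frac a{2+\sqrt{4-\varphi a^2}}.$$

The LQG gain without drops has the same form, with $g$ replaced by its value $g^*\ge g$ at $\varphi=1$. Both numbers are less than one, so both gains stabilize the plant for every drop sequence. For both we can take $V=[\,I_2\ \ 0\,]$.

As $a\to0$, we have $g\to0$ and $g^*/g\to1$. Fix $a$ so small that

$$g\le\frac{\rho^2}3,\qquad\frac{g^*}g<\frac{(1+\rho)^2}{4\rho},\qquad\frac{1+a}{1-a}<1+\delta.\tag{12}$$

*Step 3: Choose the sensor.* By (12), there is $t\ge3$ with $t(t-1)^2=4\rho^2/g$. Set

$$C=[\,(t-1)^2\ \ \ \rho(t-2)\ \ \ \rho^2\,],\qquad k_*=(1,\,-t/\rho)^T.$$

The pair $(A,C)$ is observable because $C_3\ne0$. In Step 4 we arrange that $VK=k_*$. Then

$$G=\big(t(2-t),\ t(t-1)^2/\rho\big)^T\ne0,\qquad F_1=F_0-gG[\,0\ \ 1\,],$$

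and explicitly

$$F_0=\begin{bmatrix}\rho(2-t)&-\rho^2\\(t-1)^2&\rho t\end{bmatrix},\qquad F_1=\begin{bmatrix}\rho(2-t)&-\rho^2\frac{(t-3)^2}{(t-1)^2}\\(t-1)^2&\rho(t-4)\end{bmatrix}.\tag{13}$$

The vectors $r_1=(\rho,\,1-t)^T$ and $r_2=(\rho\frac{t-3}{t-1},\,1-t)^T$ form a basis. Multiplication gives

$$F_0r_1=\rho r_1,\quad F_0r_2=\rho(2r_1+r_2),\quad F_1r_1=-\rho(r_1+2r_2),\quad F_1r_2=-\rho r_2.$$

This is the required similarity.

*Step 4: Choose the noise.* Let $F_0$ be the Schur stable matrix in (13). Let $H_0=CAV^T$, and let $\Pi$ solve $\Pi=F_0\Pi F_0^T+I$. For independent $\zeta\sim\mathcal N(0,I_2)$ and $\nu\sim\mathcal N(0,1)$, put

$$\bar v=\nu-H_0\Pi F_0^T\zeta,\qquad\bar w=\zeta+k_*\bar v.$$

The covariance $\Omega$ of $(\bar w,\bar v)$ is positive definite. Choose $R>0$ with $\Omega\succ Re_3e_3^T$, and define

$$Y=\begin{bmatrix}V\\C\end{bmatrix},\qquad Q=Y^{-1}(\Omega-Re_3e_3^T)Y^{-T}\succ0.$$

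For independent $w\sim\mathcal N(0,Q)$ and $v\sim\mathcal N(0,R)$, the pair $(Vw,Cw+v)$ has covariance $\Omega$. We identify it with $(\bar w,\bar v)$.

Take an independent $e\sim\mathcal N(0,\Pi)$. Put $\tilde x=AV^Te+w$ and $z=C\tilde x+v=H_0e+\bar v$. Then

$$V\tilde x-k_*z=F_0e+\zeta.$$

This vector has covariance $\Pi$, and its covariance with $z$ is $F_0\Pi H_0^T-F_0\Pi H_0^T=0$. So $P=\operatorname{Cov}(\tilde x)$ and $K=PC^T(CPC^T+R)^{-1}$ satisfy $VK=k_*$ and $V(P-KCP)V^T=\Pi$. Since $A=AV^TV$, we get $P=A(P-KCP)A^T+Q$. The positive semidefinite solution of this Riccati equation is unique, so $K$ is the Kalman gain.

*Step 5: Bound the cost.* Let $X$ be the state covariance under zero input. Coordinate $i$ of $x_k$ equals $u_{k-i}$ plus noise entering at times $k-i,\dots,k-1$, and this noise is independent of $u_{k-i}$. Thus every causal controller has $\mathbb E|x_k|^2\ge\operatorname{tr}X$, and $J^*\ge(1-a)\operatorname{tr}X$.

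The zero input costs at most $(1+a)\operatorname{tr}X$, and the optimal controller with drops costs no more. Adding $\Delta u_k=q\omega_k$ raises the cost by a finite multiple of $q^2$. By (12), a small $q>0$ gives item 1.

*Step 6: Apply the bounds.* Assumption 1 holds, with

$$\Lambda(s)=s\log\rho+\Lambda_M(s),\qquad\lambda=\log\rho+\lambda_M.$$

If $\theta>0$, then $\Lambda(2\theta)=0$, so $\kappa=2\theta$ by Lemma 3(ii). If $\theta=0$, then $\lambda>0$. Theorem 2 gives item 2.

The nonzero eigenvalues of $A-B(CB)^{-1}CA$ are the roots of $C_1z^2+C_2z+C_3$. They lie inside the unit circle, because $C_1>C_2+C_3$ and $C_2,C_3>0$. Theorem 6 gives item 3.

Without drops, the estimator matrix is $F_0-g^*G[\,0\ \ 1\,]$. Its trace and determinant are affine in the gain. By (13), they equal $2\rho-4\rho g^*/g$ and $\rho^2$. By (12), the trace has modulus less than $1+\rho^2$, so the matrix is Schur stable. Corollary 5 gives the last claim. ∎

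**Remark 8.** For a concrete case, drop packets independently with probability $1/2$. The mean of $M_{\eta_k}$ is the all-ones matrix, so $\Lambda_M(1)=\log2$. Take $\rho=1/2$ and $a=96/289$. Then $g=1/12$, $t=3$, and

$$C=[\,4\ \ \tfrac12\ \ \tfrac14\,],\qquad F_0=\begin{bmatrix}-\frac12&-\frac14\\4&\frac32\end{bmatrix},\qquad F_1=\begin{bmatrix}-\frac12&0\\4&-\frac12\end{bmatrix}.$$

The first two conditions of (12) hold, and the third is needed only for the cost bound. Both estimator modes have spectral radius $1/2$. Nevertheless, with the noise of Step 4 and any $q\ne0$, the optimal time to detection is $\Theta(\sqrt{\log(1/\epsilon)})$.

## VIII. Conclusion and Future Work

Under Assumption 1, the packet drops of [1] can reduce the time to detection from order $\log(1/\epsilon)$ to any fractional power of it, or to order $\log\log(1/\epsilon)$, and no further. The gain is governed by the estimator dynamics under attack. The correlation objective of [1] does not involve the Kalman gain, and on our examples the correlation detector misses the gain in order entirely.

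The results are asymptotic, and the examples are constructed, so they do not contradict the simulations in [1]. For $\kappa=2$, and for $\kappa=0$ with $\lambda\le0$, we prove only the general bounds of Theorem 2. These boundary cases, reducible pairs, and the best choice of drop chain for a given plant and budget remain open.

## Appendix: Proof of Lemma 3

Suppose $0<\kappa<\infty$. Then $\Lambda<0$ on $(0,\kappa)$ and $\Lambda\ge0$ on $(\kappa,\infty)$. For $s<s'$ we have $\Lambda(s')\le\Lambda(s)+(s'-s)\log\bar F$, so $\Lambda$ is finite on $(0,\infty)$. Being convex, it is continuous there, and $\Lambda(\kappa)=0$.

From now on, suppose $\Lambda(s)=0$.

*Step 1: Proof of (i).* Put $a_k=\mathbb E\|\Phi_k\|^s$ and $f_k(x,i)=\mathbb E_i|\Phi_kx|^s$. By (1), $f_k(x,i)\le a_k|x|^s/p_*$. For a word $\mathbf i$ of length $l<r$,

$$\bar F^{ls}f_k(x,i)\ge f_{k+l}(x,i)\ge p_*^{l+1}\,\mathbb E|\Phi_kF_{\mathbf i}x|^s.$$

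Sum over these finitely many words and apply (4) with $X=\Phi_k$. This gives

$$f_k(x,i)\asymp a_k|x|^s\tag{14}$$

uniformly in $k$.

The Markov property gives $f_{k+l}(x,i)=\mathbb E_if_l(\Phi_kx,\eta_{k-1})$. With (14), it follows that $c^{-1}a_ka_l\le a_{k+l}\le c\,a_ka_l$ for some $c\ge1$. Iterating,

$$c^{1-j}a_k^j\le a_{jk}\le c^{j-1}a_k^j.$$

As $j\to\infty$, $a_{jk}^{1/j}\to e^{k\Lambda(s)}=1$. Hence $c^{-1}\le a_k\le c$, and $f_k(x,i)\asymp|x|^s$. For a stopping time $\sigma\le k$, we conclude that

$$|x|^s\asymp f_k(x,i)=\mathbb E_if_{k-\sigma}(\Phi_\sigma x,\eta_{\sigma-1})\asymp\mathbb E_i|\Phi_\sigma x|^s.$$

This step used only the irreducibility of the pair.

*Step 2: Proof of (ii).* Since $\Lambda(s)/s$ is nondecreasing, it suffices to show that $\Lambda$ has only one positive zero. Suppose it has two, $s<s'$.

Take a unit vector $x$ and numbers $0<\delta<1<t$. Let $\sigma$ be the first time that $|\Phi_kx|$ leaves $(\delta,t)$. A long enough run of drops forces an exit, because $F_0$ is Schur stable. So $\sigma$ is almost surely finite. The stopped process is bounded by $\bar Ft$, and therefore (i) extends to $\sigma$ for both exponents. This gives

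$$1\lesssim\mathbb E_i|\Phi_\sigma x|^s\le\delta^s+t^{s-s'}\,\mathbb E_i|\Phi_\sigma x|^{s'}\lesssim\delta^s+t^{s-s'}.$$

Letting $\delta\to0$ and $t\to\infty$ yields a contradiction.

*Step 3: Proof of (iii).* Let $\Psi_j=F_{\eta_{j-1}}^T\cdots F_{\eta_0}^T$. By transposition and reversibility, $\Gamma_k$ has the law of $\sum_{j=0}^k\|\Psi_j\|$. The transposed pair is irreducible and has the same function $\Lambda$, so Step 1 applies to it.

The norm of a matrix is at most the sum of the norms of its columns. It thus suffices to fix a unit vector $x$, put $S=\sum_{j\ge0}|\Psi_jx|$, and prove that $\mathbb E\min\{1,S^2/t^2\}\lesssim t^{-s}$.

Applying (i) to truncated hitting times gives

$$\mathbb P\Big(\max_{j\le J}|\Psi_jx|\ge u\Big)\lesssim u^{-s}\qquad\text{for all }u>0,\tag{15}$$

uniformly in $J$.

For $l\in\mathbb Z$, let $\nu_l$ be the number of times $j$ with $2^l\le|\Psi_jx|<2^{l+1}$. Given the past at any such time, the expected number of such times from then on is at most

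$$c_*=\max_i\sum_{j\ge0}\mathbb P_i(\|\Psi_j\|\ge1/2).$$

This is finite because $\Lambda(s/2)<0$ by (ii). Conditioning on the first visit and using (15), we get $\mathbb E\nu_l\lesssim2^{-ls}$. Conditioning on the earlier visit in each pair of visits, we get $\mathbb E\nu_l^2\le2c_*\mathbb E\nu_l\lesssim2^{-ls}$.

On the event that $|\Psi_jx|<t$ for all $j$, we have $S\le\sum_{l:2^l<t}2^{l+1}\nu_l$. Since $s<2$, Minkowski's inequality gives

$$\Big\|\sum_{l:2^l<t}2^{l+1}\nu_l\Big\|_{L^2}\lesssim\sum_{l:2^l<t}2^{l(1-s/2)}\lesssim t^{1-s/2}.$$

This event therefore contributes $O(t^{-s})$ to $\mathbb E\min\{1,S^2/t^2\}$. By (15), its complement has probability $O(t^{-s})$. ∎
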